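# Cube-Root Regret in Online Moment Selection: The Minimax Rate and the Instances That Force It

Claude

*Autonomous unpublished manuscript*

## Abstract

In online moment selection, an agent with budget $B$ decides sequentially which data source to query in order to estimate a parameter identified by moment conditions. Gupta, Lipton and Childers showed that two policies have zero asymptotic regret when the oracle allocation is unique and identifies every model parameter. We determine the optimal worst-case rate, measured in actual mean squared error. A two-stage policy has finite-sample regret $O(B^{-1/3})$ uniformly over smooth moment models, with no condition on the oracle allocation. No policy or estimator improves this rate. We also characterize where it is forced: the local minimax regret has order $B^{-1/3}$ if and only if an explicit stability condition fails. The condition fails in standard causal problems, including mediation analysis and two-sample instrumental variables with two instruments.

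## 1 Introduction

An analyst who can buy observations from several sources must divide a budget among them before knowing which division is best. Gupta, Lipton and Childers [1] formalized this task as *online moment selection* (OMS). Their main theorems state that explore-then-commit and explore-then-greedy policies have zero asymptotic regret, meaning that the limiting distribution of the estimator has the oracle variance.

This guarantee is pointwise, gives no rate, and does not control the mean squared error (MSE) at any finite budget. It also requires a unique oracle allocation whose sources identify the whole model. These requirements can fail at parameter values of particular interest, such as a null effect.

In this paper, we remove both requirements and find the optimal rate (Section 4). We first give a policy whose MSE is at most $V^*/B+CB^{-4/3}$, where $V^*$ is the oracle variance (Theorem 1). We then show that the second term is unavoidable for all adaptive policies and all estimators, biased or not, and we identify exactly the instances responsible (Theorem 2). At these instances, the agent needs information that is available only from sources the oracle strictly prefers to avoid.

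Next, we extend the upper bound to nuisance functions (Section 5). Finally, we work through three causal models (Section 6).

Our rates need more regularity than the explore-then-commit theorem of [1]. We assume a convex parameter set, a twice differentiable target and five moments. We do not need the sub-exponential tails used there for explore-then-greedy.

## 2 Related Work

The closest works are [1] and its semiparametric extension [2]. Both prove zero asymptotic regret under uniqueness and identification at the oracle allocation. Armstrong [3] proves first-order efficiency bounds for arbitrary adaptive designs. Li and Simchi-Levi [4] obtain a second-order rate, sharp up to logarithms, for linear functionals when assignment probabilities stay away from zero. In our problem the target may be nonlinear, and sources with zero oracle share determine the rate.

Carpentier and Munos [5] find the exponent $4/3$ for online stratified sampling. Their lower bound concerns a variance proxy for one estimator and uses strata whose variances tend to zero. Our mechanism is different: variances are bounded below, and stratified sampling is then always stable in our sense. Our dichotomy resembles the one in partial monitoring, where regret $T^{2/3}$ arises when suboptimal actions must be played to gain information [6].

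The oracle solves a $c$-optimal design problem, and our saddle-point formulation is a form of Elfving's duality [7]. Pázman and Pronzato [8] showed that least squares can behave irregularly when a design approaches a singular one. Theorem 2 quantifies the cost of such designs for every adaptive procedure.

Several of our tools are classical: one-step estimators and bounded tilts [9], the sequential information inequality [10], and logarithmic barriers [11]. Treating the information inequality as a differential inequality for the bias is due to Hodges and Lehmann [12]. Muris [13] studies GMM with moments kept separate across observation patterns, as they are here.

## 3 Preliminaries

There are $K$ sources. A query to source $i$ has known cost $c_i$ and returns a fresh draw $X\sim P_i$. The source has a known vector of moment functions $g_i(x,\theta)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^D$. The target is $\beta^*=f(\theta^*)$. Both $f$ and each $g_i(x,\cdot)$ are twice continuously differentiable near $\Theta$.

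Write $|\cdot|$ for the Euclidean or Frobenius norm. Let $M_i(x)=1+\max_\Theta(|g_i|+|\partial g_i|+|\partial^2g_i|)$, and define
$$\mu_i(\theta)=\mathbb Eg_i(X,\theta),\quad G_i=\partial\mu_i,\quad \Omega_i=\mathbb Eg_ig_i^\top,\quad \Sigma_i=c_i\Omega_i,\quad J_i=G_i^\top\Sigma_i^{-1}G_i .$$
These are functions of $\theta$, evaluated at $\theta^*$ when the argument is omitted. We stack the $\mu_i$ and $G_i$ into $\mu$ and $G$, and set $v=\nabla f(\theta^*)$. An *instance* is $\nu=(P_1,\dots,P_K,c)$.

**Assumption 1.** For some $L\ge1$:

- (a) $c_i\in[1/L,L]$ and $\mathbb EM_i^5\le L$.
- (b) An interior point $\theta^*$ satisfies $\mu(\theta^*)=0$ and $|\mu(\theta)|\ge|\theta-\theta^*|/L$ on $\Theta$.
- (c) $\Omega_i\succeq I/L$.

Let $\mathcal P(L)$ be the class of all such instances. Condition (b) concerns all sources together. It holds for some $L$ whenever $\mu$ has a unique zero, that zero is interior, and $G$ has full column rank.

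For budget shares $w$ in the simplex $\Delta$, put $J(w)=\sum_iw_iJ_i$ and
$$\Phi(\theta;w,y)=2y^\top\nabla f(\theta)-\sum_iw_i\,y^\top J_i(\theta)y,\qquad \Phi(w,y)=\Phi(\theta^*;w,y).$$
The efficient variance under $w$ is $V(w)=\sup_{y\in\mathbb R^D}\Phi(w,y)$. It equals $v^\top J(w)^{-1}v$ when $J(w)$ is invertible. The *oracle variance* is $V^*=\min_\Delta V$.

A *policy* $\pi$ selects sources sequentially, possibly at random, spends at most $B$, and outputs an estimate $\hat\beta$.

**Definition 1 (Regret).** $R_B(\pi,\nu)=B\,\mathbb E(\hat\beta-\beta^*)^2-V^*$.

The benchmark $V^*$ is at most the oracle variance of [1], with equality if no moment is shared between sources (Appendix A.1).

The saddle points of $\Phi$ form a product $W^*\times Y^*$ of nonempty compact convex sets (Lemma 3). Here $W^*$ is the set of oracle allocations, and $Y^*$ is the set of maximizers of $\psi(y)=2y^\top v-\max_iy^\top J_iy$. Define the *competitive sources* and the *hidden directions* by
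$$S=\{i:\ y^\top J_iy=V^*\text{ for all }y\in Y^*\},\qquad N=\bigcap_{i\in S}\ker G_i .$$

**Lemma 1 (Oracle structure).**

- (a) For $i\in S$, the vector $z_i=\Sigma_i^{-1}G_iy$ is the same for all $y\in Y^*$.
- (b) $W^*$ is the polytope of all $w\in\Delta$ supported on $S$ with $\sum_iw_iG_i^\top z_i=v$.
- (c) Some $y^\circ\in Y^*$ has $y^{\circ\top}J_iy^\circ<V^*$ for all $i\notin S$. Moreover, $Y^*-Y^*$ spans $N$.

## 4 Adaptive Data Collection

Proofs for this section appear in Appendix A.

### 4.1 Online Moment Selection via Explore, Commit and Correct (OMS-ECC)

The policy uses two subroutines. All minimizers and saddle points are selected measurably.

**Fit.** The input is a pilot with $n_i$ draws from source $i$ and sample moments $\hat g_i(\theta)$.

1. Let $\hat\theta$ minimize $\sum_in_i|\hat g_i(\theta)|^2$ over $\Theta$.
2. Compute the sample versions of $G(\hat\theta)$ and $\Sigma_i(\hat\theta)$.
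3. Project the first onto the matrices with singular values in $[1/(2L^2),2KL^2]$. Project the others onto the symmetric matrices with eigenvalues in that interval. Call the results $\hat G$ and $\hat\Sigma_i$.
4. Form $\hat J_i$ and $\hat\Phi$ from $\hat G$, $\hat\Sigma_i$ and $\nabla f(\hat\theta)$.

**Commit$(b,w,y)$.** Draw $T_i=\lfloor bw_i/c_i\rfloor+1$ fresh samples from each source $i$, with sample moments $\bar g_i$. Return
$$f(\hat\theta)-\sum_iw_i\,\hat z_i^\top\bar g_i(\hat\theta),\qquad \hat z_i=\hat\Sigma_i^{-1}\hat G_iy .$$

The policy $\pi_{\rm ECC}$ draws $n$ samples from every source, runs Fit, and finds a saddle point $(\hat w,\hat y)$ of $\hat\Phi$. It outputs Commit$(b,\hat w,\hat y)$ with $b=B-(n+1)\sum_ic_i$.

**Theorem 1 (Regret of OMS-ECC).** There is a constant $C$, depending only on $L$, $f$, $\Theta$, $K$ and the dimensions, such that whenever $b\ge B/2$,
$$\sup_{\nu\in\mathcal P(L)}R_B(\pi_{\rm ECC},\nu)\le C\Big(\frac nB+\frac1{\sqrt n}+\frac B{n^2}\Big).$$
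For $n=\lceil B^{2/3}\rceil$, the regret is $O(B^{-1/3})$, and $\sqrt B(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,V^*)$ at every instance.

The last assertion recovers the zero-regret guarantee of [1] with no assumption on the oracle. The analysis never inverts $J(w)$ and does not need $\hat w$ to converge. It uses only that saddle points stay bounded, which makes the saddle value Lipschitz in the model.

**Remark 1.** If also $\mathbb EM_i^8\le L$, the agent need not know $L$. The same bound holds if the projections are skipped and $\hat\beta$ is clipped to $f(\Theta)$.

### 4.2 When the Cube-Root Rate Is Unavoidable

Let $\dot\Phi(w,y;u)=u^\top\nabla_\theta\Phi(\theta^*;w,y)$, with the laws $P_i$ held fixed. On $W^*\times Y^*$, differentiation gives
$$\dot\Phi(w,y;u)=2y^\top H_wu+\sum_{i\in S}w_iz_i^\top(\partial_u\Sigma_i)z_i,\qquad H_w=\nabla^2\Big(f-\sum_{i\in S}w_iz_i^\top\mu_i\Big)(\theta^*).\tag{1}$$

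**Definition 2 (Stability).** An instance is *stable* if, for each $u\in N$, the function $\dot\Phi(\cdot,\cdot;u)$ is constant on $W^*\times Y^*$.

By (1) and Lemma 1(c), an instance with a unique oracle $w$ is stable exactly when $H_w$ vanishes on $N\times N$. When there are several oracles, stability also requires that moving in a hidden direction does not break the tie to first order.

Fix $\nu_0\in\mathcal P(L)$. Let $\mathcal U_r$ contain the instances in $\mathcal P(2L)$ whose laws (in total variation) and costs are within $r$ of those of $\nu_0$. The *local minimax regret* is
$$\mathcal R_B(r)=\inf_\pi\sup_{\nu\in\mathcal U_r}R_B(\pi,\nu).$$
Here the policy may know $\nu_0$, $r$ and the costs. The next lemma describes what any faster policy would require.

**Lemma 2 (Necessary condition).** Fix $p\in\mathbb R^K$. For large $B$ there are instances $\nu_\theta$, $|\theta-\theta^*|\le B^{-1/4}$, with parameter $\theta$ and costs $c_i(1+B^{-1/3}p_i)$, which eventually lie in every $\mathcal U_r$ and satisfy
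$$\mathfrak m(p):=\liminf_{B\to\infty}B^{1/3}\inf_\pi\sup_\theta R_B(\pi,\nu_\theta)\ge0 .$$
If $\mathfrak m(p)=0$, then some $w\in W^*$ has both of the following properties:

- (i) $H_w$ vanishes on $N\times N$.
- (ii) For all $u\in N$, $y\in Y^*$ and $w'\in W^*$,
$$\dot\Phi(w,y;u)+V^*p^\top w\le\max_{y'\in Y^*}\dot\Phi(w',y';u)+V^*p^\top w'.$$

**Theorem 2 (Local minimax regret).**

- Case (a): If $\nu_0$ is unstable, there are constants $0<C_1\le C_2<\infty$ such that, for every $r>0$ and all large $B$,
$$C_1B^{-1/3}\le\mathcal R_B(r)\le C_2B^{-1/3}.$$
- Case (b): If $\nu_0$ is stable, then $\displaystyle\lim_{r\to0}\limsup_{B\to\infty}B^{1/3}\mathcal R_B(r)=0$.

**Corollary 1 (Minimax rate).** If $\mathcal P(L)$ contains an unstable instance, the minimax regret over $\mathcal P(2L)$ is $\Theta(B^{-1/3})$, and OMS-ECC attains it.

For Case (a), we show that regret $o(B^{-1/3})$ forces bias $o(B^{-2/3})$ and allows only $o(B^{2/3})$ queries outside $S$. The agent then cannot detect a shift of size $B^{-1/3}$ in a hidden direction. At an unstable instance, such a shift creates too much bias or makes the allocation wrong. For Case (b), we add an intermediate stage that samples the competitive sources heavily at almost no loss. That policy is tuned to $\nu_0$.

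**Remark 2.** The costs vary only to break ties. If no oracle satisfies (i) and (ii) for $p=0$, the lower bound holds with fixed costs. This covers every unstable instance with a unique oracle, and both unstable examples in Section 6.

## 5 Incorporating Nuisance Functions

As in [2], let the moments be $g_i(x,\theta,\eta)$, and suppose Assumption 1 holds at the true nuisance $\eta^*$. The agent uses $n$ additional draws per source to fit $\hat\eta$. It then runs OMS-ECC with $g_i(\cdot,\cdot,\hat\eta)$ on the remaining budget.

Let $d_1$ be the largest change in $\mu_i$, $G_i$ or $\Sigma_i$, over $i$ and $\theta$, when $\hat\eta$ replaces $\eta^*$. Let $d_2=|\mu(\theta^*,\hat\eta)|$, which is a second-order remainder under Neyman orthogonality.

**Proposition 1 (Regret with nuisance functions).** Suppose that every $g_i(\cdot,\cdot,\hat\eta)$ is twice continuously differentiable in $\theta$ and satisfies Assumption 1(a). Suppose also that $\mathbb Ed_1^4+\mathbb Ed_2^2\le Ln^{-4a}$ for some $a\in(1/4,1/2]$. Then $n=\lceil B^{2/(1+4a)}\rceil$ gives regret $O(B^{-(4a-1)/(4a+1)})$.

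The proof is in Appendix B. We do not claim optimality when $a<1/2$.

## 6 Examples

All costs equal one, and the variables have enough moments for Assumption 1(a).

**Mediation.** The total effect is $f=\theta_1+\theta_2\theta_3$, a direct effect plus a product of path coefficients. Source $i$ returns a variable with mean $\theta_i$ and variance one, and $g_i=x-\theta_i$.

At $\theta_2=\theta_3=0$, we have $Y^*=\{1\}\times[-1,1]^2$ and $S=\{1\}$. The oracle is unique, and $N$ is the $(\theta_2,\theta_3)$-plane. Since $H_w=\nabla^2f$ does not vanish on $N\times N$, the instance is unstable.

The lower bound persists if we allow only instances whose oracle is unique and uses every source. Indeed, $\nu_\theta$ in Lemma 2 has this property on the dense set $\theta_2\theta_3\neq0$, and the regret of a clipped estimator is continuous in $\theta$.

**Two instruments in separate samples.** Let $X=\alpha_1Z_1+\alpha_2Z_2+\epsilon_x$ and $Y=\beta X+\epsilon_y$. The $Z_j$ are independent random signs. The noises are centered, have unit variance, are independent of $(Z_1,Z_2)$, and may be correlated with each other.

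The sources are $\{Z_1,Y\}$, $\{Z_2,Y\}$ and $\{Z_1,Z_2,X\}$. Their moments are $g_j=Z_jY-\alpha_j\beta$ for $j=1,2$, and $g_3=(Z_jX-\alpha_j)_{j=1,2}$. The target is $\beta$.

At $\beta=0$ and $\alpha_1=\alpha_2=1$, we have $V^*=1$, $S=\{1,2\}$ and $W^*=\{w\in\Delta:w_3=0\}$. The hidden directions form the $\alpha$-plane, where
$$\dot\Phi(w,y;u)=-2(w_1u_{\alpha_1}+w_2u_{\alpha_2}).$$
No single $w$ minimizes this for every $u$, so (ii) fails with $p=0$. The agent wants the stronger instrument, but only the third source reveals which one it is.

**One instrument.** The two-sample model in [1, Example 1], with first-stage coefficient $\alpha\ne0$, is stable. If $\beta\neq0$, the oracle uses both sources and $N=\{0\}$. If $\beta=0$, the oracle is unique and $N$ is the $\alpha$-axis, along which the target and the moments are affine.

## 7 Conclusion

The worst-case cost of learning what to observe is of order $B^{-1/3}$ in scaled MSE, and one round of adaptation achieves it. A condition on the oracle's saddle points determines where this cost must be paid. The leading constant at unstable instances and the exact rates at stable ones remain open.

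## A Omitted Proofs for Sections 3 and 4

Throughout, $\rho=B^{-1/3}$, and $\|\cdot\|_q$ is the $L^q$ norm.

### A.1 Proof of Lemma 1 (Oracle structure)

**Lemma 3 (Saddle points).** Let $J_i\succeq0$ with $\sum_iJ_i\succeq aI$ and $a>0$. Let $v\in\mathbb R^D$ and $t\in[0,1]$.

- (a) The function $\Phi(w,y)+t|w|^2$ has a saddle point on $\Delta\times\mathbb R^D$.
- (b) Every saddle point satisfies $J(w)y=v$ and $\Phi(w,y)=y^\top J(w)y$. Moreover, $|y|$ is bounded in terms of $K$, $a$ and $|v|$.
- (c) If the inputs converge, with $a$ fixed and $t\to0$, the saddle points approach the saddle set of the limit, and the values converge.

*Proof.* For a continuous convex–concave function on a product of convex sets, one of them compact, $\inf\sup=\sup\inf$ [15]. The supremum over $y$ is lower semicontinuous in $w$, so its minimum is attained.

The minimum over $w$ is continuous in $y$, nonnegative at $0$, and at most $1+2|v||y|-a|y|^2/K$. Its maximizers therefore exist and are bounded. This proves (a). Stationarity in $y$ gives the rest of (b). Part (c) follows by taking limits in the saddle inequalities along convergent subsequences. ∎

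*Proof of Lemma 1.* (a) Take $y,y'\in Y^*$ and $i\in S$. The strictly convex function $x\mapsto x^\top\Sigma_i^{-1}x$ equals $V^*$ at $G_iy$, at $G_iy'$ and at their midpoint. Hence $G_iy=G_iy'$.

(b) Each $w\in W^*$ minimizes $\Phi(\cdot,y)$ for every $y\in Y^*$. It is thus supported where $y^\top J_iy$ is largest, and that maximum is $y^\top J(w)y=V^*$. So $w$ is supported on $S$, and $J(w)y=v$ is the stated equation. Conversely, the equation gives $J(w)y=v$, and hence $V(w)=y^\top v=V^*$.

(c) For each $i\notin S$, choose a point of $Y^*$ with $y^\top J_iy<V^*$, and let $y^\circ$ be their average. If there is no such $i$, take any point of $Y^*$. By (b), $v\perp N$, so $y^\circ+u\in Y^*$ for small $u\in N$. By (a), $Y^*-Y^*\subset N$. ∎

*Comparison of benchmarks.* The estimator in [1] pools shared moments. Let $E_i$ select the moments of source $i$ from the pooled list. At query proportions $\kappa$, the pooled information matrix has quadratic form
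$$\max_x\sum_i\kappa_i\big[2(E_ix)^\top G_iy-(E_ix)^\top\Omega_i(E_ix)\big]\le(\kappa^\top c)\,y^\top J(w)y,\qquad w_i=\frac{\kappa_ic_i}{\kappa^\top c}.$$
The inequality follows by maximizing each term separately. It is an equality when the $E_i$ select disjoint coordinates. Thus the variance per unit budget in [1] is at least $V(w)$.

### A.2 Proof of Theorem 1 (Regret of OMS-ECC)

For a pilot, let $\zeta_i=\sup_\Theta(|\hat g_i-\mu_i|+|\partial\hat g_i-G_i|)$. Let $\omega_i$ be the supremum over $\Theta$ of the error in the sample version of $\Sigma_i(\theta)$. Put
$$Z=\sum_i\sqrt{n_i}\,\zeta_i,\qquad Z'=Z+\sum_i\sqrt{n_i}\,\omega_i,\qquad\delta=\hat\theta-\theta^*,\qquad n=\min_in_i .$$

**Lemma 4 (Fit).** We have $\|Z\|_5+\|Z'\|_2\le C$, and
$$|\delta|+|\hat G-G|\le CZ/\sqrt n,\qquad|\hat\Sigma_i-\Sigma_i|\le CZ'/\sqrt n .$$
Consequently, $|\hat\Phi-\Phi|\le CZ'/\sqrt n$ for $w\in\Delta$ and bounded $y$.

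*Proof.* We use [14, Theorem 2.14.1]. For $q\ge2$ and a measurable class $\mathcal F$ with envelope $F$, it bounds $\big\|\sup_{h\in\mathcal F}\sqrt n|(P_n-P)h|\big\|_q$ by
$$C_q\|F\|_q\,\sup_Q\int_0^1\sqrt{1+\log\mathsf N(\epsilon\|F\|_{Q,2},\mathcal F,L^2(Q))}\,d\epsilon,$$
where $\mathsf N$ is the covering number and $Q$ ranges over discrete probability measures.

The entries of $g_i$ and $\partial g_i$ are bounded by $M_i$ and are $M_i$-Lipschitz in $\theta$. The entries of $g_ig_i^\top$ have the same properties with $2M_i^2$. The covering numbers are therefore at most $(C/\epsilon)^D$, which gives the moment bounds.

Next, $\sum_in_i|\hat g_i(\hat\theta)|^2\le\sum_in_i|\hat g_i(\theta^*)|^2\le Z^2$. So $|\mu_i(\hat\theta)|\le2Z/\sqrt{n_i}$, and Assumption 1(b) bounds $\delta$.

The maps $G(\cdot)$ and $\Sigma_i(\cdot)$ are Lipschitz, so the unprojected estimates satisfy the stated bounds. The true matrices have singular values in $[1/L^2,KL^2]$, so projection at most doubles each error. ∎

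**Lemma 5 (Commit).** Suppose $\hat J(w)y=\nabla f(\hat\theta)$, and let $\mathcal L=f-\sum_iw_i\hat z_i^\top\mu_i$. Given the pilot, the output of Commit has bias
$$h=\sum_iw_i\hat z_i^\top\big(\hat G_i-G_i(\hat\theta)\big)\delta-\tfrac12\delta^\top\nabla^2\mathcal L(\tilde\theta)\delta\tag{2}$$
for some $\tilde\theta$ between $\theta^*$ and $\hat\theta$. Its conditional variance is at most
$$b^{-1}\Big[\hat\Phi(w,y)+\sum_iw_i|\hat z_i|^2\,|\hat\Sigma_i-\Sigma_i(\hat\theta)|\Big].\tag{3}$$

*Proof.* The bias is $\mathcal L(\hat\theta)-\mathcal L(\theta^*)$. Expanding about $\hat\theta$ and using $\nabla f(\hat\theta)=\sum_iw_i\hat G_i^\top\hat z_i$ gives (2).

Since $c_iT_i\ge bw_i$, the variance is at most $b^{-1}\sum_iw_i\hat z_i^\top\Sigma_i(\hat\theta)\hat z_i$. Finally, $\sum_iw_i\hat z_i^\top\hat\Sigma_i\hat z_i=y^\top\hat J(w)y=\hat\Phi(w,y)$. ∎

*Proof of Theorem 1.* The projections and Lemma 3 give $|\hat y|+|\hat z_i|\le C$. For $(w^*,y^*)\in W^*\times Y^*$, Lemma 4 gives
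$$V^*-\frac{CZ'}{\sqrt n}\le\hat\Phi(\hat w,y^*)\le\hat\Phi(\hat w,\hat y)\le\hat\Phi(w^*,\hat y)\le V^*+\frac{CZ'}{\sqrt n}.$$
By Lemma 5, the conditional variance is at most $(V^*+CZ'/\sqrt n)/b$, and $|h|\le CZ^2/n$. Taking expectations and using $B/b\le1+Cn/B$ proves the regret bound.

Now let $n=\lceil B^{2/3}\rceil$, so that $\sqrt B\,h=o_p(1)$. We have $|b\hat w_i^2/(c_iT_i)-\hat w_i|\le c_i/b$ and $\mu(\hat\theta)=o_p(1)$. Hence $B$ times the conditional variance equals $\hat\Phi(\hat w,\hat y)+o_p(1)=V^*+o_p(1)$.

Given the pilot, the centered estimate is a sum of $O(B)$ independent terms, each with third absolute moment $O(B^{-3})$. Lyapunov's theorem gives the normal limit. If $V^*=0$, Chebyshev's inequality suffices. ∎

For Remark 1, eight moments give $\|Z'\|_4\le C$. A projection is then active with probability at most $C/n^2$. On that event, any output in $f(\Theta)$ adds at most $CB/n^2$ to the regret.

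### A.3 Proof of Lemma 2 (Necessary condition)

Translate the parameter so that $\theta^*=0$, and let $\tau=B^{-1/4}$. Symbols without a superscript $\theta$ refer to $\nu_0$.

**The submodel.** Let $k=1+\tanh$, and let $P_{i,\lambda}$ have density proportional to $k(\lambda^\top g_i(x,0))$ with respect to $P_i$. Its score $t_{i,\lambda}$ is the centered version of $(1-\tanh(\lambda^\top g_i(\cdot,0)))\,g_i(\cdot,0)$. For small $\lambda,\lambda'$,
$$t_{i,0}=g_i(\cdot,0),\qquad|t_{i,\lambda}|\le CM_i,\qquad|t_{i,\lambda}-t_{i,\lambda'}|\le CM_i^2|\lambda-\lambda'| .$$
Taylor expansion therefore gives, as $\lambda,\lambda'\to0$,
$$\mathrm{KL}(P_{i,\lambda}\|P_{i,\lambda'})\le C|\lambda-\lambda'|^2,\qquad\mathbb E_\lambda t_{i,\lambda'}=(\Omega_i+o(1))(\lambda-\lambda').\tag{4}$$

The map $(\lambda,\theta)\mapsto\mathbb E_{P_i}[k(\lambda^\top g_i(X,0))\,g_i(X,\theta)]$ is $C^2$ and vanishes at the origin. Its partial derivatives there are $\Omega_i$ and $G_i$. The implicit function theorem gives a $C^2$ root $\lambda_i(\theta)$ with $\lambda_i(0)=0$ and $\partial\lambda_i(0)=-\Omega_i^{-1}G_i$. For $i\in S$ and $u\in N$, differentiating twice gives
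$$\partial_u\lambda_i(0)=0,\qquad\partial_u^2\lambda_i(0)=-\Omega_i^{-1}\partial_u^2\mu_i .\tag{5}$$

Let $\nu_\theta$ have laws $P_{i,\lambda_i(\theta)}$ and costs $c_i'=c_i(1+\rho p_i)$. The densities are bounded and tend to one as $\theta\to0$. Hence the laws converge in total variation, $\mathbb EM_i^5$ converges, and $\mu(\cdot)$, $G(\cdot)$ and $\Omega_i(\cdot)$ converge uniformly.

Assumption 1(b) holds with $2L$ on a small fixed ball, because the Jacobian there is close to $G$. It holds outside that ball by uniform convergence. So the family eventually lies in $\mathcal U_r$.

The score in $\theta$ is $s_{i,\theta}=\partial\lambda_i(\theta)^\top t_{i,\lambda_i(\theta)}$. It is within $O(|\theta|)$ in $L^2$ of the span of $g_i(\cdot,\theta)$. Differentiating $\mathbb E_\theta g_i(X,\theta)=0$ gives $\mathbb E_\theta g_is_{i,\theta}^\top=-\mathbb E_\theta\partial g_i$. Orthogonal projection onto that span then yields
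$$\mathbb E_\theta s_{i,\theta}s_{i,\theta}^\top=c_i'J_i^\theta+O(|\theta|^2).\tag{6}$$
Here $J_i^\theta$, and likewise $\Phi^\theta$ below, belong to $\nu_\theta$.

**An identity for the risk.** Suppose $\mathfrak m(p)\le0$. Choose budgets $B\to\infty$ and policies with
$$\sup_{|\theta|\le\tau}R_B(\pi,\nu_\theta)\le(-\sigma+o(1))\rho,$$
where $\sigma\ge0$, and $\sigma>0$ if $\mathfrak m(p)<0$. We prove that $\sigma=0$ and that (i) and (ii) hold.

Clip $\hat\beta$ to $f(\Theta)$, and add ignored queries until only $O(1)$ of the budget remains. Neither change increases the risk. Let $T_i$ count the queries to source $i$, and put
$$\tilde w_i=c_i'T_i/B,\qquad w(\theta)=\mathbb E_\theta\tilde w,\qquad h(\theta)=\mathbb E_\theta\hat\beta-f(\theta).$$

The score $U_\theta$ of the whole experiment is the sum of the scores of the queried observations. It is a martingale stopped at a bounded time. It therefore has mean zero and covariance $\sum_i\mathbb E_\theta T_i\cdot\mathbb E_\theta s_{i,\theta}s_{i,\theta}^\top$.

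Since $\hat\beta$ and the number of queries are bounded, dominated convergence shows that $h$ is $C^1$ and that $\mathbb E_\theta\hat\beta U_\theta=\nabla f+\nabla h$. Define the residual $e_\theta(y)=\hat\beta-f(\theta)-y^\top U_\theta/B$, whose mean is $h(\theta)$. Expanding its square and using (6) gives, for bounded $y$,
$$B\,\mathbb E_\theta(\hat\beta-f(\theta))^2=\Phi^\theta(w(\theta),y)+2y^\top\nabla h(\theta)+B\,\mathbb E_\theta e_\theta(y)^2+O(|\theta|^2).\tag{7}$$

**Small regret forces small bias.** Take $y\in Y^*(\nu_\theta)$ in (7). Since $\sum_iw_i(\theta)\le1$, we have $\Phi^\theta(w(\theta),y)\ge V^*(\nu_\theta)$. Also $\tau^2=o(\rho)$. Thus, uniformly on $|\theta|\le\tau$,
$$Bh^2\le o(\rho)+C|\nabla h| .$$

Let $\chi=1-|\theta|^2/\tau^2$ and $h^*=\max_{|\theta|\le\tau}\chi|h|$. If $h^*>0$, the maximizer is interior and satisfies $\nabla(\chi h)=0$, so $|\nabla h|\le2|h|/(\tau\chi)$ there. Multiplying the last display by $\chi^2$ gives $Bh^{*2}\le o(\rho)+Ch^*/\tau$. It follows that $Bh^{*2}\le o(\rho)+C/(B\tau^2)=o(\rho)$. Therefore
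$$\sup_{|\theta|\le\tau/2}|h(\theta)|=o(\rho^2).\tag{8}$$

**Averaging out the gradient of the bias.** Choose $\ell\to0$ so slowly that the left side of (8) is $o(\ell\rho^2)$. Let $\vartheta$ be uniform on $[-\ell\rho,\ell\rho]^D$. For fixed $u\in N$, let $Q_u$ be the joint law of $\vartheta$ and of data generated under $\nu_{\vartheta+\rho u}$. Put $\bar w_u=\mathbb E_{Q_u}\tilde w$. Integrating each partial derivative over the cube gives $\mathbb E\nabla h(\vartheta+\rho u)=o(\rho)$.

The matrices $J_i^\theta$ are $C^1$ in $\theta$ and in the costs. For $\theta=\vartheta+\rho u$, uniformly in $\vartheta$ and in bounded $(w,y)$,
$$\Phi^\theta(w,y)=\Phi(w,y)+\rho A_u(w,y)+o(\rho),$$
where $A_u$ is continuous, and affine in $w$. By (5), the laws of sources in $S$ do not move to first order along $u$. Hence
$$A_u(w,y)=\dot\Phi(w,y;u)+V^*p^\top w\quad\text{on }W^*\times Y^* .$$

Take $y_\theta\in Y^*(\nu_\theta)$, which approaches $Y^*$ by Lemma 3. For any $w'\in W^*$, we have $V^*(\nu_\theta)\le\Phi^\theta(w',y_\theta)$ and $\Phi(w',y_\theta)\le V^*$. Thus
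$$V^*(\nu_\theta)\le V^*+\rho\,a(u)+o(\rho),\qquad a(u)=\min_{W^*}\max_{Y^*}A_u .$$
Average (7) over $\vartheta$ and divide by $\rho$. For each fixed $y\in\mathbb R^D$, this gives
$$\frac{\Phi(\bar w_u,y)-V^*}{\rho}+A_u(\bar w_u,y)+\frac{\mathbb E_{Q_u}e_{\vartheta+\rho u}(y)^2}{\rho^4}\le a(u)-\sigma+o(1).\tag{9}$$
When $y\in Y^*$, the first numerator is at least $\sum_i\bar w_{u,i}(V^*-y^\top J_iy)\ge0$.

Pass to a subsequence on which $\bar w_0\to w\in\Delta$. Multiplying (9) at $u=0$ by $\rho$ shows that $\Phi(w,y)\le V^*$ for every $y$. So $w\in W^*$.

Now take $u=0$ and $y=y^\circ$. Since $A_0(w,y^\circ)=V^*p^\top w\ge a(0)$, inequality (9) forces $\sigma=0$ and
$$\sum_{i\notin S}\bar w_{0,i}=o(\rho),\qquad\mathbb E_{Q_0}e_\vartheta(y^\circ)^2=o(\rho^4).\tag{10}$$

**Hidden shifts are undetectable.** Write $\vartheta'=\vartheta+\rho u$. By (5) and $\vartheta=o(\rho)$,
$$\lambda_i(\vartheta')-\lambda_i(\vartheta)=-\tfrac12\rho^2\,\Omega_i^{-1}\partial_u^2\mu_i+o(\rho^2)\qquad(i\in S).\tag{11}$$
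For $i\notin S$, this difference is $O(\rho)$. The chain rule for relative entropy, together with (4) and (10), gives
$$\mathrm{KL}(Q_0\|Q_u)\le CB\Big(\rho^4+\rho^2\sum_{i\notin S}\bar w_{0,i}\Big)\to0 .$$
By Pinsker's inequality, $Q_0$ and $Q_u$ merge in total variation, so $\bar w_u\to w$. Now (9) gives $A_u(w,y)\le a(u)$ for all $y\in Y^*$, which is (ii). It also shows that $e_{\vartheta'}(y^\circ)/\rho^2$ is bounded in $L^2(Q_u)$.

**The curvature must vanish.** We compare the two residuals under $Q_0$. Since $v^\top u=0$,
$$f(\vartheta')-f(\vartheta)=\tfrac12\rho^2\partial_u^2f+o(\rho^2).$$

Given $\vartheta$, the difference $U_{\vartheta'}-U_\vartheta$ equals $\sum_iT_i\,\mathbb E_\vartheta s_{i,\vartheta'}$ plus a martingale. The martingale has $O(B)$ increments, each of conditional variance $O(\rho^2)$. After division by $B$, it is $O_p(\rho B^{-1/2})=o_p(\rho^2)$.

For $i\notin S$, we have $\mathbb E_\vartheta s_{i,\vartheta'}=O(\rho)$, and $T_i/B=o_p(\rho)$ by (10). For $i\in S$, equations (4) and (11) give
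$$y^{\circ\top}\mathbb E_\vartheta s_{i,\vartheta'}=-\tfrac12\rho^2c_i\,z_i^\top\partial_u^2\mu_i+o(\rho^2).$$
Combining these estimates with the second part of (10), we obtain
$$e_{\vartheta'}(y^\circ)/\rho^2=-\tfrac12u^\top H_{\tilde w}u+o_p(1).$$

This holds under $Q_0$, and hence under $Q_u$. Under $Q_u$, the left side is bounded in $L^2$, and its mean tends to zero by (8). The quadratic form is bounded and affine in $\tilde w$. Uniform integrability therefore gives $u^\top H_wu=0$. Since $u\in N$ was arbitrary and $H_w$ is symmetric, (i) follows. ∎

### A.4 Proof of Theorem 2 (Local minimax regret)

**Case (a).** Theorem 1 gives the upper bound. For the lower bound, it suffices to show that $\nu_0$ is stable if $\mathfrak m(p)=0$ for all $p$.

If $V^*=0$, then $v=0$, $Y^*=\{0\}$ and every source is competitive. So $N=\{0\}$ and stability holds.

Suppose $V^*>0$. Let $w$ be a vertex of $W^*$, and choose $p$ so that $w$ uniquely minimizes $p^\top w$ on $W^*$. Property (ii) at $u=0$ shows that the oracle supplied by Lemma 2 is $w$. By (i), (1) and Lemma 1(c), $\dot\Phi(w,y;u)$ does not depend on $y\in Y^*$ when $u\in N$.

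Replace $u$ by $tu$ in (ii) and let $t\to\infty$. The value of $\dot\Phi$ at any vertex is then at most its value at any other, so all these values agree. Since $\dot\Phi$ is affine in $w$, the instance is stable.

**Case (b).** The limit is nonnegative by Lemma 2. For the upper bound, fix $\varepsilon\in(0,1)$ and $m\ge1$. Below, constants $C$ do not depend on $(\varepsilon,m)$, although $o(\cdot)$ and $O(\cdot)$ terms may.

**A cheap exploratory allocation.** For $\gamma\in(0,1]$, let $w^\gamma$ minimize $V(w)-\gamma\sum_i\log w_i$ over the interior of $\Delta$. Put $y^\gamma=J(w^\gamma)^{-1}v$. Stationarity says that $y^{\gamma\top}J_iy^\gamma+\gamma/w_i^\gamma$ does not depend on $i$. Averaging with weights $w_i^\gamma$ gives
$$y^{\gamma\top}J_iy^\gamma+\gamma/w_i^\gamma=V(w^\gamma)+K\gamma .$$
It follows that
$$V^*\ge\psi(y^\gamma)\ge V(w^\gamma)-K\gamma\ge V^*-K\gamma .$$
So $|y^\gamma|\le C$, $V(w^\gamma)\le V^*+K\gamma$ and $w_i^\gamma\ge\gamma/(V^*+2K)$. As $\gamma\to0$, $y^\gamma$ approaches $Y^*$, which forces $w_i^\gamma/\gamma\to\infty$ for $i\in S$.

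Set $m_i=m$ for $i\in S$ and $m_i=\varepsilon$ otherwise. Put $\Lambda=2L(V^*+2K)\varepsilon/\gamma$, and fix $\gamma$ small enough that
$$\Lambda w_i^\gamma\ge2Lm_i\ \text{ for all }i,\qquad\Lambda\,(V(w^\gamma)-V^*)\le C\varepsilon .\tag{12}$$

**The policy.** Let $\alpha=\Lambda\rho$, and run Fit with $2L$ in place of $L$.

1. Draw $\lceil\sqrt B\rceil$ samples per source and run Fit.
2. Compute $\hat\beta_1=$ Commit$(\alpha B,\,w^\gamma,\,\hat J(w^\gamma)^{-1}\nabla f(\hat\theta))$.
3. Run Fit again on the first $n_i=\lfloor m_iB^{2/3}\rfloor$ samples that step 2 drew from each source. These samples exist by (12).
4. Let $(\hat w,\hat y)$ be a saddle point of $\hat\Phi+\varepsilon\rho|w|^2$. Compute $\hat\beta_2=$ Commit$(b,\hat w,\hat y)$, where $b=(1-\alpha)B-(\lceil\sqrt B\rceil+2)\sum_ic_i$.
5. Output $\alpha\hat\beta_1+(1-\alpha)\hat\beta_2$.

Consider any sequence of budgets $B\to\infty$ and instances $\nu_B\in\mathcal U_{r_B}$ with $r_B\to0$. A superscript $B$ marks quantities of $\nu_B$, including its parameter $\theta^B$ and oracle variance $V^B$. Expectations are taken under $\nu_B$.

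By Hölder's inequality and the fifth-moment bounds, $\mu_i^B$ and its first two derivatives converge uniformly to those of $\nu_0$. So do $\Sigma_i^B$ and its first derivative. Hence $\theta^B\to\theta^*$ and $V^B\to V^*$.

**The first estimate.** Put $z_i^\gamma=\Sigma_i^{-1}G_iy^\gamma$. The vectors $\hat z_i$ in step 2 are bounded and converge in probability to $z_i^\gamma$. By (2), the bias is $O(B^{-1/2})$ in $L^2$. Replacing $(\hat z_i,\hat\theta)$ by $(z_i^\gamma,\theta^B)$ in the centered part changes it by a term of variance $o(\rho^2)$. Therefore, in $L^2$,
$$e_1:=\hat\beta_1-f(\theta^B)=-\sum_iw_i^\gamma z_i^{\gamma\top}\bar g_i(\theta^B)+o(\rho).$$
Consequently,
$$B\alpha^2\,\mathbb Ee_1^2=\alpha V(w^\gamma)+o(\rho),\qquad\alpha e_1=\Xi+\Xi'+o(\rho^2)\ \text{ in }L^2.\tag{13}$$
Here $\Xi$ collects the terms from samples reused in step 3. The remaining sum $\Xi'$ is centered and independent of those samples. Since $\alpha w_i^\gamma/T_i\le C/B$, we have $\|\Xi\|_4\le C\sqrt m\,\rho^2$.

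**The second pilot.** From now on, $\hat\theta$, $\delta=\hat\theta-\theta^B$, $Z$ and $Z'$ refer to step 3. With probability tending to one, $\hat\theta$ is interior and no projection is active. The first-order condition for $\hat\theta$ gives $\delta=\delta^\circ+o_p(\rho)$, where
$$\delta^\circ=-\Big(\sum_in_iG_i^\top G_i\Big)^{-1}\sum_in_iG_i^\top\hat g_i(\theta^B),\qquad\mathbb E\delta^\circ=0 .$$
As a least-squares solution, $\delta^\circ$ satisfies $\sum_in_i|G_i\delta^\circ|^2\le Z^2$. With $\Pi$ the orthogonal projection onto $N$, this gives
$$|\delta^\circ|\le CZ\rho/\sqrt\varepsilon,\qquad|\delta^\circ-\Pi\delta^\circ|\le CZ\rho/\sqrt m .\tag{14}$$

**Variance of the second estimate.** Let $(w^B,y^B)$ be a saddle point of $\Phi^B+\varepsilon\rho|w|^2$. Its value $\tilde V$ is at most $V^B+\varepsilon\rho$. By Lemma 3, $(w^B,y^B)$ approaches $W^*\times Y^*$, and so does $(\hat w,\hat y)$ in probability.

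Put $\mathcal E=\hat\Phi-\Phi^B$. The saddle inequalities and strong convexity in $w$ give
$$\tilde V+\varepsilon\rho|\hat w-w^B|^2+\mathcal E(\hat w,y^B)\le\hat\Phi(\hat w,\hat y)+\varepsilon\rho|\hat w|^2\le\tilde V+\mathcal E(w^B,\hat y).\tag{15}$$

Let $(w,y)$ be either argument of $\mathcal E$ in (15). Separating the sampling error from the displacement $\delta$, we have
$$|\mathcal E(w,y)-\dot\Phi(w,y;\delta^\circ)|\le C\sum_iw_i(\zeta_i+\omega_i)+o_p(\rho).$$
The weights outside $S$ tend to zero. By stability, $\dot\Phi$ restricted to $N$ is the same linear form $\varphi$ at every point of $W^*\times Y^*$. With (14), this gives
$$|\mathcal E(w,y)-\varphi(\Pi\delta^\circ)|\le CZ'\rho/\sqrt m+o_p(\rho).$$
By Lemma 4, the left side is always $O(\rho)Z'$, and $Z'$ is bounded in $L^2$. Its expectation is therefore at most $C\rho/\sqrt m+o(\rho)$. The same argument gives the same bound for $\mathbb E\sum_i\hat w_i|\hat\Sigma_i-\Sigma_i^B(\hat\theta)|$.

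Since $\mathbb E\varphi(\Pi\delta^\circ)=0$, equations (3) and (15) yield
$$b\,\mathbb E\operatorname{Var}(\hat\beta_2\mid\text{past})\le V^B+\varepsilon\rho+\frac{C\rho}{\sqrt m}+o(\rho),\qquad\mathbb E|\hat w-w^B|^2\le\frac C{\varepsilon\sqrt m}+o(1).\tag{16}$$

**Bias of the second estimate.** Let $\xi_i=\partial\hat g_i(\theta^B)-G_i^B(\theta^B)$. We claim that $\hat G_i-G_i^B(\hat\theta)=\xi_i+o_p(\rho)$.

It suffices that $\partial^2\hat g_i-\partial^2\mu_i^B$ tends to zero in probability, uniformly on shrinking balls around $\theta^*$. At $\theta^*$, this follows from Chebyshev's inequality. On a ball of radius $t$, its expected oscillation is at most twice that of $\partial^2g_i(X,\cdot)$. The latter vanishes as $B\to\infty$ and then $t\to0$, by dominated convergence. This proves the claim.

Let $\hat w'$ and $w'$ be the Euclidean projections of $\hat w$ and $w^B$ onto $W^*$. By (2), the conditional bias of $\hat\beta_2$ is
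$$h=q(\hat w')+o_p(\rho^2),\qquad q(w)=\sum_{i\in S}w_iz_i^\top\xi_i\delta^\circ-\tfrac12\delta^{\circ\top}H_w\delta^\circ .$$
The remainder is always $O(\rho^2)Z^2$, and $Z$ is bounded in $L^5$. So the remainder is also $o(\rho^2)$ in $L^2$.

By stability, (1) and Lemma 1(c), $H_w$ vanishes on $N\times N$ for every $w\in W^*$. Hence (14) gives
$$|q(\hat w')|\le\frac{CZ^2\rho^2}{\sqrt{\varepsilon m}},\qquad|q(\hat w')-q(w')|\le\frac{CZ^2\rho^2}{\sqrt{\varepsilon m}}\,|\hat w-w^B| .$$
In particular, $B\,\mathbb Eh^2\le C\rho/(\varepsilon m)+o(\rho)$.

**The cross term.** We have $\mathbb E\Xi'h=0$, because $h$ depends only on the reused samples.

The vector $w'$ is deterministic. Thus $\mathbb E\,\Xi q(w')$ is a combination of third mixed moments of centered sums over the same $O(B^{2/3})$ independent samples. The three sums have coefficients $O(B^{-1})$, $O(B^{-2/3})$ and $O(B^{-2/3})$. Only diagonal terms survive, so $\mathbb E\,\Xi q(w')=O(\rho^5)$.

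Since $|\hat w-w^B|\le2$, equation (16) gives $\|\hat w-w^B\|_4\le C\varepsilon^{-1/4}m^{-1/8}+o(1)$. Hölder's inequality and (13) now give
$$B\,|\mathbb E\,\alpha e_1h|\le\frac{CB\rho^2}{\sqrt{\varepsilon m}}\,\|\Xi\|_4\,\|Z^2\|_2\,\|\hat w-w^B\|_4+o(\rho)\le C\rho\,\varepsilon^{-3/4}m^{-1/8}+o(\rho).$$

**Combining the terms.** The scaled MSE of the output equals
$$B\alpha^2\,\mathbb Ee_1^2+B(1-\alpha)^2\big[\mathbb E\operatorname{Var}(\hat\beta_2\mid\text{past})+\mathbb Eh^2\big]+2B(1-\alpha)\,\mathbb E\,\alpha e_1h .$$
We have $B(1-\alpha)/b=1+O(B^{-1/2})$. Using (12), (13), (16) and the bounds on the bias and the cross term, we obtain
$$\limsup B^{1/3}R_B(\pi,\nu_B)\le C\big(\varepsilon+\varepsilon^{-1}m^{-1/8}\big).$$
Take $m=\varepsilon^{-16}$. The sequence of budgets and instances was arbitrary, so a diagonal argument gives $\lim_{r\to0}\limsup_BB^{1/3}\mathcal R_B(r)\le C\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

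Corollary 1 follows from Case (a), the inclusion $\mathcal U_r\subset\mathcal P(2L)$, and Theorem 1.

## B Omitted Proofs for Section 5

*Proof of Proposition 1.* Condition on $\hat\eta$, and define $Z$ and $Z'$ using the functions $g_i(\cdot,\cdot,\hat\eta)$. Their moment bounds are unchanged. The other bounds in Lemma 4 hold, relative to the true instance, after adding $Cd_1$ to each right side.

Apply the calculation in Lemma 5 with population moments evaluated at $\hat\eta$. These need not vanish at $\theta^*$, so the bias acquires the extra term $-\sum_i\hat w_i\hat z_i^\top\mu_i(\theta^*,\hat\eta)$. The conditional bias is thus at most $C(Z^2/n+d_1^2+d_2)$ in absolute value. The conditional variance is at most $(V^*+CZ'/\sqrt n+Cd_1)/b$.

Taking expectations gives
$$R_B\le C\big(n/B+n^{-a}+Bn^{-4a}\big).$$
For the stated $n$, the first and third terms have order $B^{-(4a-1)/(4a+1)}$. The second is no larger, because $2a\ge4a-1$. ∎
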